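# The price of switching in oddball search when errors must be controlled under drift and memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search for an odd arm among $K\ge3$ arms when the parameters are unknown and each switch between arms has a cost. If every arm produces i.i.d. observations, switching is known to be asymptotically free. We require instead that the probability of false detection be at most $\alpha$ in every environment that treats the non-odd arms alike, whatever its drift or memory. The cost is evaluated at time-invariant exponential-family configurations, in which an observation may depend on finitely many earlier stimuli. The optimal cost is $(1+o(1))\log(1/\alpha)/R^*$, where $R^*$ is a directed information per unit cost. One policy attains it without knowing the parameters or the memory length.

For memoryless configurations and a common switching cost $g$, we obtain sharp laws for the price of switching. It is positive for every $g>0$, and $1/R^*\sim\frac{K-1}{K-2}\,g/\log g$ as $g\to\infty$. In the limit of weak signal strength $\Delta$, followed by $g\Delta^2\to0$, the relative overhead is an explicit constant times $(g\Delta^2)^{2/3}$. Schedules that ignore the observations pay at least order $(g\Delta^2)^{1/2}$. In the same memoryless setting, a two-barrier switching rule is optimal at every $g$ for detecting whether an odd arm is present at all. Its value determines $R^*$ within the factor $(K-2)/(K-1)$.

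## I. Introduction

A decision maker observes one of $K$ arms at a time and must find the arm that differs from the others. He pays for each observation and for each switch. The problem models visual search, where a switch is an eye movement [3], [4], and is an instance of Chernoff's sequential design of experiments [5].

Prabhu, Bhashyam, Gopalan and Sundaresan [1] asked how switching costs affect the search when the parameters must be learnt. For i.i.d. exponential-family arms, and under a sampling assumption, they showed that the optimal cost grows as $\log(1/\alpha)/D^*$. The constant $D^*$ does not depend on the switching costs, because the policy can switch very rarely. The conclusion extends to general hypotheses in [2]. First-order rates for very general i.i.d. arms appear in [6], and odd Markov arms are treated in [7].

Rare switching works only if observations taken far apart in time are comparable. Neurons adapt and sensors drift, and an observer who seldom moves cannot tell an odd arm from a change in the sensor. We therefore ask what the search costs when the error guarantee rests only on the premise that all arms but one are alike. Switching then enters the leading term, and we determine how.

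Several neighbouring results should be credited. A common drift forces switching in the regret lower bound of Dekel, Ding, Koren and Peres [8], and best arm identification with shifting means is studied in [9]. Switchback experiments use randomisation against drift and carry-over, with minimax designs in [10] and randomisation tests in [11].

Closest to our statistic is the work of Grünwald, Henzi and Lardy [12]. For a given randomisation and i.i.d. data, they show that the best test of conditional independence gathers evidence at the rate of a conditional mutual information. Lemma 1 below is a multi-step, causal version of their construction.

Directed information is due to Massey [13], and causal conditioning to Kramer [14]. Its role as a testing exponent for known distributions appears in [15]. Dynamic programs for feedback capacity are developed in [16], [17], among others. Two-barrier policies and the exponent $2/3$ are familiar from investment with transaction costs [18], [19]. To our knowledge, none of these works determines the optimal cost of such a test jointly over sampling, switching and stopping.

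### A. Our contributions

- We find the optimal first-order cost under this guarantee, for arbitrary finite switching costs and every time-invariant exponential-family configuration with finite stimulus memory (Theorem 10).
- For memoryless configurations and a common switching cost, we solve the detection problem by a two-barrier rule (Theorem 5). Its value is a lower bound on the cost of identification even if only drift must be guarded against (Corollary 6).
- In the same setting and for every $K\ge3$, we find the sharp price of expensive switching and, for weak signals, of cheap switching. In the latter regime, every schedule that ignores the observations is suboptimal in order (Theorem 7).

### B. Overview of the proposed policy

To rule out arm $j$, imagine an onlooker who sees the observations and is told only when arm $j$ is being watched. If $j$ were the odd arm, knowing the full sequence of arms would not help anyone predict better than this onlooker. The evidence against $j$ is the log-likelihood advantage of the decision maker over the onlooker.

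The decision maker should therefore switch just enough to keep the onlookers uncertain. Our policy estimates the configuration, plays the switching rule that yields the most evidence per unit cost, and stops when all arms but one are ruled out. Estimation errors affect its cost but never its error guarantee.

## II. Preliminaries and overview of main result

### A. Exponential family basics

Let $f(x|\eta)=\exp(\eta^{\top}\mathbf T(x)-\mathsf A(\eta))$ be a minimal exponential family on a standard Borel space, with reference measure written $dx$. The parameter ranges over an open convex subset $\Psi\subset\mathbb R^d$ of the natural parameter space.

We use three standard facts. The statistic $\mathbf T$ has exponential moments, locally uniformly in $\eta$. The mean map $\kappa=\nabla\mathsf A$ is a diffeomorphism onto its image. On compact sets, the relative entropy between two members is $O(|\eta-\eta'|^2)$.

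### B. Problem model

Let $K\ge3$. At time $t$ a policy, which may toss private coins, chooses an arm $A_t\in\{1,\dots,K\}$ and observes $X_t$. It stops after $\tau\ge1$ observations. Put $B_{j,t}=1\{A_t=j\}$ for $j\ge1$ and $B_{0,t}=0$. Superscripts denote histories.

An *environment of type $j$* is a sequence of kernels $Q_t$ such that, given $A_t$ and the entire past including the coin tosses,
$$X_t\sim Q_t(\cdot\mid X^{t-1},B_j^t).$$
Write $\mathcal E_j$ for the set of these environments. For $j\ge1$, the environment may respond in any way to time, to past observations, and to the sequence of odd and non-odd stimuli. It cannot tell two non-odd arms apart. Type $0$ means that there is no odd arm.

We treat two problems.

- **Identification.** The policy outputs an arm $\delta$. It is admissible if $Q(\tau<\infty,\delta\ne j)\le\alpha$ for all $j\ge1$ and all $Q\in\mathcal E_j$.
- **Detection.** Stopping declares that an odd arm exists. The policy is admissible if $Q(\tau<\infty)\le\alpha$ for all $Q\in\mathcal E_0$.

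In either problem, $\Pi(\alpha)$ is the set of admissible policies, and $0<\alpha<1/2$. Requiring the odd arm's law to differ from the others at every time would not enlarge $\Pi(\alpha)$. Indeed, perturbing that law with weight $\epsilon2^{-t}$ changes all probabilities by at most $\epsilon$.

A *configuration* $\psi=(i,M,\eta(\cdot))$ consists of an odd arm $i$, a memory $M\ge0$, and a nonconstant map $\eta:\{0,1\}^{M+1}\to\Psi$. It is the environment of type $i$ in which $X_t$ has density
$$f_t(x|A^t)=f\big(x\mid\eta(B_{i,t-M},\dots,B_{i,t})\big).$$
Arms at times $t\le0$ are taken to be a fixed non-odd arm. The case $M=0$ is the model of [1]. The *rivals* of $\psi$ form the set $\mathcal J=\{1,\dots,K\}\setminus\{i\}$ in identification and $\mathcal J=\{0\}$ in detection.

### C. Costs

A switch from $a$ to $a'$ costs $g(a,a')\in[0,g_{\max}]$, with $g(a,a)=0$. The total cost is
$$C(\pi)=\tau+\sum_{t<\tau}g(A_t,A_{t+1}).$$

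### D. Informal preview of the main result

At every configuration, the least expected cost over $\Pi(\alpha)$ is asymptotic to $\log(1/\alpha)/R^*(\psi)$. The constant $R^*$ has the form of a feedback capacity per unit cost, for the channel from arms to observations, with one receiver for each rival.

## III. The converse (lower bound on cost)

### A. The lower bound

Fix $\psi$ with memory $M$. An *$n$-step rule* $\sigma$ plays a block of arms $A_{1-M},\dots,A_n$. It draws the initial word $(A_{1-M},\dots,A_1)$ from a distribution $\sigma_1$. For $t\ge2$ it draws $A_t$ from a kernel $\sigma_t(\cdot|A^{t-1},X^{t-1})$. The first $M$ pulls form a lead-in whose observations are discarded. Within a block, $X^t=(X_1,\dots,X_t)$, whereas $A^t$ and $B_j^t$ include the lead-in.

Let $\bar f_{j,t}$ be the conditional density of $X_t$ given $(X^{t-1},B_j^t)$ under $(\sigma,\psi)$. It is a mixture of the finitely many densities of $\psi$, and we take any one of them when the conditioning history is impossible. Define the score, its mean, and the block cost by
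$$W_j^{\sigma,\psi}=\sum_{t=1}^n\log\frac{f_t(X_t|A^t)}{\bar f_{j,t}(X_t)},\qquad J_j(\sigma)=E_\psi W_j^{\sigma,\psi}=\sum_{t=1}^nI(A^t;X_t\mid X^{t-1},B_j^t),$$
$$c(\sigma)=n+E_\psi\sum_{t=1}^{n-1}g(A_t,A_{t+1}).$$
Finally, put
$$R_n(\psi)=\sup_\sigma\min_{j\in\mathcal J}\frac{J_j(\sigma)}{c(\sigma)},\qquad R^*(\psi)=\inf_nR_n(\psi).\tag{1}$$
We write $R_{\rm id}$ and $R_{\rm det}$ for $R^*$ when the problem must be specified.

**Lemma 1.** *Let $\sigma$ be played after any history, in any environment of type $j$. Then $\exp(W_j^{\sigma,\psi})$ has conditional mean one.*

*Proof.* For a pattern $b^t$, sum over the words $a^t$ that have $B_j^t=b^t$ to define
$$G_t=\sum_{a^t}\prod_{s\le t}\sigma_s\prod_{s<t}f_s,\qquad \bar G_t=\sum_{a^t}\prod_{s\le t}\sigma_s\prod_{s\le t}f_s,\qquad\bar G_0=1.$$
Then $\bar G_t=G_t\bar f_{j,t}$. The ratio $\beta_t=G_t/\bar G_{t-1}$ is a probability kernel for $b_t$ given $(b^{t-1},x^{t-1})$, chosen arbitrarily if $\bar G_{t-1}=0$. For $t=1$ it is a distribution on the whole initial pattern. Hence, for every $x^n$,
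$$\sum_{a^n}e^{W_j}\prod_t\sigma_t=\frac{\bar G_n}{\prod_t\bar f_{j,t}}=\prod_t\beta_t .$$
The environment's kernels, including those of the lead-in, depend on $a^n$ only through $b^n$. So the required mean is the total mass of a product of probability kernels, which is one. ∎

The next lemma constructs the environments that are hardest to rule out.

**Lemma 2.** *Fix $\psi$, $n$, and any sampling strategy. Cut time into consecutive blocks of length $n$. Let $N\ge1$ be a stopping time for the blocks, with $E_\psi N<\infty$. There are an $n$-step rule $\bar\sigma$ and environments $Q_j\in\mathcal E_j$, $j\in\mathcal J$, with the following properties.*

1. *The log-likelihood ratio $L_j$ of $\psi$ against $Q_j$ over the first $N$ blocks satisfies $E_\psi L_j=E_\psi N\cdot J_j(\bar\sigma)$.*
2. *The expected cost of the first $N$ blocks is at least $E_\psi N\cdot c(\bar\sigma)$.*

*Proof.* Attach to each block the $M$ arms that precede it, and define
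$$\bar P(\cdot)=\frac1{E_\psi N}\sum_{l\ge1}P_\psi(N\ge l,\ \text{block }l\in\cdot).$$
The event $\{N\ge l\}$ is decided before block $l$ begins. So under $\bar P$, the density of $X_t$ given $(A^t,X^{t-1})$ is $f_t$. Thus $\bar P$ is the law of the rule $\bar\sigma$ formed by the conditional laws of the arms.

Let $Q_j$ use, afresh in each block, the densities $\bar f_{j,t}$ of $(\bar\sigma,\psi)$. It has type $j$, and $L_j$ is the sum of $W_j^{\bar\sigma,\psi}$ over the first $N$ blocks. Both claims follow from the definition of $\bar P$. The sums converge absolutely because $|W_j|$ is at most a constant times $\sum_t(1+|\mathbf T(X_t)|)$. ∎

**Proposition 3.** *In either problem, for every $\pi\in\Pi(\alpha)$, every $\psi$ and every $n$,*
$$E_\psi C(\pi)\ge\frac{(1-2\alpha)\log\frac{1-\alpha}{\alpha}}{R_n(\psi)}-n(1+g_{\max}).$$

*Proof.* Assume the cost is finite. After $\tau$, continue sampling in any way to the end of the block, and apply Lemma 2 with $N=\lceil\tau/n\rceil$. Choose a rival with $J_j(\bar\sigma)\le R_nc(\bar\sigma)$.

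Let $F=\{\tau<\infty,\delta=i\}$ in identification and $F=\{\tau<\infty\}$ in detection. Then $P_\psi(F)\ge1-\alpha$ and $Q_j(F)\le\alpha$. Data processing gives
$$(1-2\alpha)\log\tfrac{1-\alpha}\alpha\le E_\psi L_j\le R_n\,E_\psi N\,c(\bar\sigma)\le R_n\big(E_\psi C+n(1+g_{\max})\big).\qquad∎$$

### B. A closer look at the problem complexity

The infimum in (1) is a limit, with an explicit error.

**Proposition 4.** *Let $c_0=M+(M+1)g_{\max}$. Every rule satisfies $\min_{j\in\mathcal J}J_j(\sigma)\le R^*(c(\sigma)+c_0)$. Consequently $R^*>0$ and*
$$\frac n{n+c_0}R_n\le R^*\le R_n.$$

*Proof.* Fix $m$, and play an $n$-step rule $\sigma$ for $k$ consecutive repetitions, where $m$ divides $k$. Apply Lemma 2 with block length $m$ and $N=k(n+M)/m$. Then $Nc(\bar\sigma)\le k(c(\sigma)+c_0)$.

Let $W$ be the sum of the $k$ scores $W_j^{\sigma,\psi}$. Lemma 1 gives $E_\psi e^{W-L_j}=E_{Q_j}e^W=1$. By Jensen's inequality, $kJ_j(\sigma)\le NJ_j(\bar\sigma)$. Hence $\min_jJ_j(\sigma)\le R_m(c(\sigma)+c_0)$ for every $m$. The displayed bounds follow because $c(\sigma)\ge n$.

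For positivity, take the one-step rule with a uniform initial word. For each rival, two words that avoid it give different parameters, so $J_j>0$. ∎

For the rest of this section, **assume that $M=0$ and that every switch costs $g$**. Let $f_1,f_2$ be the odd and non-odd densities, with parameters $\eta_1,\eta_2$. Put
$$r=\frac{K-2}{K-1},\qquad\bar f_q=qf_1+(1-q)f_2,\qquad\Phi(q,x)=\frac{qf_1(x)}{\bar f_q(x)},$$
$$I(q)=qD(f_1\|\bar f_q)+(1-q)D(f_2\|\bar f_q).$$
For any rule, write
$$q_t=P(A_t=i\mid X^{t-1}),\qquad p_t=P(A_t=i\mid X^t)=\Phi(q_t,X_t).$$
These are the beliefs of an onlooker who sees only the observations.

The *barrier rule* with barriers $\underline q\le\overline q$ uses arm $i$ and one other arm, and starts with $q_1\in[\underline q,\overline q]$.

- If $p_t>\overline q$ and the current arm is $i$, it switches with probability $1-\overline q/p_t$.
- If $p_t<\underline q$ and the current arm is not $i$, it switches with probability $1-(1-\underline q)/(1-p_t)$.
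- Otherwise it stays.

Thus $q_{t+1}$ is the projection of $p_t$ onto $[\underline q,\overline q]$, and a switch has probability $|q_{t+1}-p_t|$ given $X^t$.

**Theorem 5.** *Assume $M=0$ and a common switching cost $g$. Then $R_{\rm det}$ is the only $\rho\ge0$ for which*
$$V(p)+\rho=\max_{q\in[0,1]}\Big\{I(q)+\int V(\Phi(q,x))\bar f_q(x)\,dx-\rho g|q-p|\Big\}\tag{2}$$
*has a continuous concave solution $V$ on $[0,1]$. Some barrier rule satisfies $|J_0-R_{\rm det}\,c|\le gR_{\rm det}$ for every $n$. Moreover,*
$$rR_{\rm det}\le R_{\rm id}\le R_{\rm det}.\tag{3}$$

*Proof.* See Appendix A-A.

Since (2) does not involve $K$, we have $R_{\rm id}\to R_{\rm det}$ as $K\to\infty$. Drift alone already forces most of the cost.

**Corollary 6.** *Under the same assumptions, suppose identification policies $\pi_\alpha$ meet the error constraint only in environments where $Q_t$ depends on $t$ and $B_{j,t}$ alone, but is otherwise arbitrary. Then*
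$$\liminf_{\alpha\to0}\frac{E_\psi C(\pi_\alpha)}{\log(1/\alpha)}\ge\frac1{R_{\rm det}}\ge\frac r{R_{\rm id}}.$$

*Proof.* A fixed sequence of observations, shown whichever arm is pulled, is such an environment for both $j=1$ and $j=2$. So the policy stops on it with probability at most $2\alpha$. Every member of $\mathcal E_0$ is a mixture of fixed sequences. Apply Proposition 3 for detection at level $2\alpha$, and then (3). ∎

### C. The price of switching

Define
$$D^\circ=\max_{0\le q\le1}\ \min_{f}\ \big[qD(f_1\|f)+r(1-q)D(f_2\|f)\big],$$
where $f$ ranges over all densities. Restricting $f$ to the exponential family gives the constant $D^*$ of [1]. Hence $D^\circ\le D^*$, with equality for families closed under mixing, such as the Bernoulli family.

In the *weak-signal limit*, $\eta_2$ and $s>0$ are fixed, $\eta_1\to\eta_2$, and
$$\Delta^2=(\eta_1-\eta_2)^\top\nabla^2\mathsf A(\eta_2)(\eta_1-\eta_2),\qquad g=s/\Delta^2.$$
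Put $\lambda=\sqrt r/(1+\sqrt r)$. Call a policy *open-loop* if its arm sequence is drawn without looking at the observations. Its stopping time and decision may use them.

**Theorem 7.** *Assume $K\ge3$, $M=0$ and a common switching cost $g$.*

*(a) $R_{\rm id}=D^\circ$ if $g=0$, and $R_{\rm id}<D^\circ$ if $g>0$.*

*(b) For fixed $\eta_1\ne\eta_2$ and $g\to\infty$,*
$$R_{\rm det}\sim\frac{\log g}g,\qquad R_{\rm id}\sim\frac{r\log g}g.$$

*(c) In the weak-signal limit,*
$$\frac{\Delta^2}{8R_{\rm det}}\to\cosh^2\frac z2,\qquad\text{where } z>0 \text{ solves }\ z\cosh z-\sinh z=\frac s4 .$$
*The barrier rule with barriers at log-odds $\pm z$ attains this limit.*

*(d) The lower and upper weak-signal limits of $D^\circ/R_{\rm id}$ both equal $1+(c_K+o(1))s^{2/3}$ as $s\to0$, where*
$$c_K=\frac{\lambda(1-\lambda)}4\big(3(2+\sqrt r)\big)^{2/3}.$$

*(e) Fix $0<s\le1$. For all sufficiently small $\Delta$, every family of admissible open-loop identification policies, even one tuned to $\psi$, satisfies*
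$$\liminf_{\alpha\to0}\frac{D^\circ E_\psi C(\pi_\alpha)}{\log(1/\alpha)}\ge1+\frac{r\lambda^2}{13}\sqrt s .$$

*Proof.* See Appendix A-B to A-D.

Part (e) covers coin-toss switching as in [1], run with the true parameters and any switching probability. Comparison with (d) shows that the observations help in timing the switches, even when there is nothing left to learn about the parameters.

## IV. A policy that learns its switching rule

### A. Notation

Let $M_k$ be the largest integer with $K^{M_k}\le k^{1/4}$. Let the finite grid $\mathcal G_k$ consist of two fixed distinct points of $\Psi$, together with all $\eta\in\Psi\cap k^{-1}\mathbb Z^d$ that satisfy $|\eta|+|\mathsf A(\eta)|\le k^{1/4}$. For a word $w$ of arms of length at least $M+1$, let $\eta_\psi(w)$ be the parameter in force under $\psi$ at its last letter.

For each configuration $\hat\psi$ with memory $M_k$ and values in $\mathcal G_k$, fix in advance a $k$-step rule that comes within $1/k$ of $R_k(\hat\psi)$.

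### B. The policy $\pi^*_\alpha$

Start with $Z_j=0$ for $j=0,\dots,K$. Epoch $k=1,2,\dots$ has four steps.

1. Play every word $w$ of length $M_k+1$ exactly $k^3$ times. Let $\bar{\mathbf T}(w)$ be the average of $\mathbf T$ over the last observations of these plays.
2. Among configurations with memory $M_k$ and values in $\mathcal G_k$, choose $\hat\psi$ to minimise $\max_w|\bar{\mathbf T}(w)-\kappa(\eta_{\hat\psi}(w))|$. Break ties in a fixed order.
3. Play $k^3$ blocks of the rule $\sigma$ fixed for $\hat\psi$. After each block, add $W_j^{\sigma,\hat\psi}$ to $Z_j$ for every $j$.
4. In identification, stop and declare $\delta$ if $Z_j\ge\log(1/\alpha)$ for all $j\in\{1,\dots,K\}\setminus\{\delta\}$, taking the smallest such $\delta$. In detection, stop if $Z_0\ge\log(1/\alpha)$.

Only the last step depends on $\alpha$.

## V. Achievability preliminaries

We check that the policy is admissible and then bound its cost.

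**Proposition 8.** *In either problem, $\pi^*_\alpha\in\Pi(\alpha)$.*

*Proof.* By Lemma 1, in any environment of type $j$ the process $e^{Z_j}$, observed at the ends of epochs, is a nonnegative martingale with mean one. An error requires it to reach $1/\alpha$. By Ville's inequality this has probability at most $\alpha$. ∎

**Proposition 9.** *In either problem and at every configuration, $E_\psi C(\pi^*_\alpha)$ is finite, and*
$$\limsup_{\alpha\to0}\frac{E_\psi C(\pi^*_\alpha)}{\log(1/\alpha)}\le\frac1{R^*(\psi)}.$$

*Proof.* See Appendix B.

## VI. The main result

**Theorem 10.** *Consider identification or detection with $K\ge3$ arms, finite switching costs, and the error constraint of Section II-B. At every exponential-family configuration $\psi$ with finite memory,*
$$\lim_{\alpha\to0}\ \inf_{\pi\in\Pi(\alpha)}\frac{E_\psi C(\pi)}{\log(1/\alpha)}=\lim_{\alpha\to0}\frac{E_\psi C(\pi^*_\alpha)}{\log(1/\alpha)}=\frac1{R^*(\psi)}.$$
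*The policy $\pi^*_\alpha$ uses no knowledge of the odd arm, the parameters or the memory.*

*Proof.* Proposition 3 bounds the lower limit below by $1/R_n$ for every $n$, and hence by $1/R^*$. Propositions 8 and 9 give the matching upper bound. ∎

## VII. Numerical values

The table evaluates the formula in Theorem 7(c). Its last row is the factor by which switching multiplies the optimal cost of detection in the weak-signal limit.

| Barrier log-odds $z$ | 0.5 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $s=g\Delta^2$ | 0.171 | 1.47 | 15.6 | 80.7 | 328 |
| $\cosh^2(z/2)$ | 1.06 | 1.27 | 2.38 | 5.53 | 14.2 |

In Theorem 7(d), $c_3\approx0.245$ and $c_8\approx0.266$.

## VIII. Summary

When the error guarantee must survive arbitrary drift and memory, the first-order cost of oddball search is governed by a directed information per unit cost. Learning remains free at this order, but switching does not. For memoryless configurations with a common switching cost, the optimal detection rule switches only when the observations alone reveal too much about which arm is being watched.

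Three limitations remain. For identification at a fixed $K$ and intermediate $g$, we have the convergent formula (1) and the bounds (3), but no closed form. Optimal cost is established only at time-invariant configurations, although validity holds in every environment of the stated type. Finally, we make no claim that $\pi^*_\alpha$ is computationally efficient.

## Appendix A. Proofs of the explicit results

Here $M=0$ and every switch costs $g$. Write $B_t=B_{i,t}$, $v(q)=q(1-q)$, and $N_{\rm sw}$ for the number of switches in a block. For every rule, $X_t$ has density $\bar f_{q_t}$ given $X^{t-1}$, and
$$J_0=\sum_tE\,I(q_t),\qquad EN_{\rm sw}\ge\sum_{t<n}E|q_{t+1}-p_t|.\tag{4}$$
Barrier rules give equality in the second relation.

### A. Proof of Theorem 5

Fix $\mu\ge0$. For continuous concave $V$, put
$$U(q)=I(q)+\int V(\Phi(q,x))\bar f_q(x)\,dx,\qquad \mathcal SV(p)=\max_q\{U(q)-\mu|q-p|\}.$$
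The integrand is the perspective of $V$ composed with an affine function of $q$. So $U$ is continuous and concave, and $\mathcal SV$ is concave and $\mu$-Lipschitz.

The map $V\mapsto\mathcal SV-\mathcal SV(0)$ is continuous in the supremum norm. It preserves the compact convex set of concave $\mu$-Lipschitz functions that vanish at $0$. Schauder's theorem gives $V$ and $\rho$ with $\mathcal SV=V+\rho$.

Choose maximisers $\underline q\le\overline q$ of $U(q)-\mu q$ and $U(q)+\mu q$, respectively. By concavity, the projection of $p$ onto $[\underline q,\overline q]$ attains the maximum in $\mathcal SV(p)$. For any rule, with $p_0=q_1$,
$$V(p_{t-1})+\rho\ge I(q_t)+E[V(p_t)\mid X^{t-1}]-\mu|q_t-p_{t-1}|.$$
Summing and using (4) gives
$$J_0-\mu EN_{\rm sw}\le n\rho+V(p_0)-EV(p_n),\tag{5}$$
with equality for the barrier rule. The last two terms differ by at most $\mu$.

Take $\mu=gR_{\rm det}$. Then $\sup_\sigma(J_0-R_{\rm det}c)=n(\rho-R_{\rm det})+O(1)$. By Proposition 4 the left side is bounded in $n$, so $\rho=R_{\rm det}$. This proves existence and the claim about the barrier rule. Conversely, any continuous concave solution of (2) is $\rho g$-Lipschitz, and (5) then gives $R_n\to\rho$.

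For (3), note that $X_t$ depends on the past only through $A_t$. Conditioning on more of the past, or on a function of $A_t$, can therefore only decrease $I(A_t;X_t\mid\cdot)$. Thus $J_j\le J_0$.

For the lower bound, choose the partner of arm $i$ uniformly at random and run the optimal barrier rule. Condition on the partner. With probability $r$ it is not $j$, and then $B_j\equiv0$. Hence $J_j\ge rJ_0$. Let $n\to\infty$. ∎

### B. Proof of Theorem 7(a) and (b)

If $g=0$, Proposition 4 gives $R_{\rm id}=R_1$. A one-step rule with law $\nu$ has
$$J_j=\min_f\big[\nu_iD(f_1\|f)+(1-\nu_i-\nu_j)D(f_2\|f)\big].$$
For fixed $\nu_i$, the minimum over $j$ is largest when the non-odd masses are equal. So $R_1=D^\circ$. Proposition 4 with $g=0$ also shows that every rule has $\min_jJ_j\le nD^\circ$.

Next, write $J_j=\sum_t[H(B_t|X^{t-1},B_j^t)-H(B_t|X^t,B_j^t)]$. The chain rule gives
$$H(B_t|X^{t-1},B_j^t)\le H(B_{t-1}|X^{t-1},B_j^{t-1})+H(B_t|B_{t-1},B_{j,t-1},B_{j,t}).$$
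Let $F_{j,t}$ be the event of a switch at time $t$ between $i$ and an arm other than $j$. Its indicator and the three conditioning variables in the last term determine $B_t$, unless arm $j$ has just been left. With $h$ the binary entropy, telescoping yields
$$J_j\le\log2+\sum_{t\ge2}h(P(F_{j,t}))+EN_{\rm sw}\log2.$$

Put $\gamma=EN_{\rm sw}/n$. A switch involving $i$ counts for $K-2$ of the $K-1$ rivals, so some $j$ has $\sum_tP(F_{j,t})\le nr\gamma$. The bound $h(p)\le p\log(e/p)$ is concave and increasing on $[0,1]$, and $r\ge1/2$. Therefore $\min_jJ_j\le\log2+nr\gamma\log(22/\gamma)$. Letting $n\to\infty$,
$$R_{\rm id}\le\max_{0\le\gamma\le1}\frac{\min\{D^\circ,\ r\gamma\log(22/\gamma)\}}{1+g\gamma}.$$
This is less than $D^\circ$ when $g>0$, which proves (a). For $g\ge1$, treating $\gamma\le1/g$ and $\gamma\ge1/g$ separately bounds it by $r\log(22g)/g$.

For the reverse bound, use barriers $\underline q$ and $1-\underline q$ with log-odds $\mp z$. Outside the barriers $|h'|\ge z$, so
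$$J_0=\sum_tE[h(q_t)-h(p_t)]\ge z\,EN_{\rm sw}-\log2 .$$
Concavity of $I$ also gives $J_0\ge2n\underline qI(1/2)$. Hence
$$\frac1{R_{\rm det}}\le\frac1{2\underline qI(1/2)}+\frac gz .$$
Taking $\underline q=(\log g)^2/g$ gives $R_{\rm det}\ge(1-o(1))\log g/g$. Together with (3) and the upper bound on $R_{\rm id}$, this proves (b). ∎

### C. Weak-signal expansions and proof of Theorem 7(c)

Let $\ell=\log(f_1/f_2)$ and $\zeta=(f_1-f_2)/\bar f_q$. Then $|\ell|=O(\Delta)(1+|\mathbf T|)$ and $\int\ell^2f_2=\Delta^2+O(\Delta^4)$. Uniformly in $q$,
$$\zeta=\ell+O(\ell^2e^{2|\ell|}),\qquad\bar f_q/f_2=1+O(|\ell|e^{|\ell|}).$$
Since $\mathbf T$ has exponential moments, under $\bar f_q$ and uniformly in $q$ we obtain
$$E\zeta=0,\qquad E\zeta^2=\Delta^2+O(\Delta^3),\qquad E|\zeta|^3=O(\Delta^3).\tag{6}$$
Now $I''(q)=-E\zeta^2$, $I(0)=I(1)=0$, and $\Phi(q,\cdot)-q=v(q)\zeta$. So for any fixed $V$ with Lipschitz second derivative,
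$$I(q)=\tfrac{\Delta^2}2v(q)+O(\Delta^3),\qquad EV(\Phi(q,X))-V(q)=\tfrac{\Delta^2}2v(q)^2V''(q)+O(\Delta^3).\tag{7}$$

To prove (c), put $\underline q=1/(1+e^z)$ and $v_0=v(\underline q)=1/(4\cosh^2(z/2))$. Define $V$ by $V'(1/2)=0$ and $V''=-(v-v_0)_+/v^2$. Substituting log-odds gives
$$V'(\underline q)=z-2v_0(z+\sinh z)=2v_0(z\cosh z-\sinh z)=sv_0/2 .$$
So $V$ is $(sv_0/2)$-Lipschitz, with slopes exactly $\pm sv_0/2$ outside the barriers. By (7),
$$I(q)+EV(\Phi(q,X))-V(q)=\tfrac{\Delta^2}2\min\{v(q),v_0\}+O(\Delta^3).$$
Sum over $t$ and use (4) and $s=g\Delta^2$. Every rule then satisfies
$$J_0\le\tfrac12\Delta^2v_0\,c+nO(\Delta^3)+O(1),$$
and the barrier rule gives equality up to the error terms. Let $n\to\infty$ and then $\Delta\to0$. ∎

### D. Proof of Theorem 7(d) and (e)

We take limits in the order $n\to\infty$, $\Delta\to0$, $s\to0$. Brackets $\langle\cdot\rangle$ denote expectation averaged over $t$. We omit boundary terms that vanish as $n\to\infty$ uniformly over rules. Terms $O(\Delta)$ may depend on $s$, whereas constants $L$ depend only on $K$.

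**Step 1: the loss of a rule.** Put $\theta=1-\lambda$, so that $r\theta^2=\lambda^2$. Let $u_{j,t}=P(A_t=i\mid X^{t-1},B_j^t)$, and define
$$\Lambda=\frac1{K-1}\sum_{j\ne i}\big\langle(u_{j,t}-\theta)^21\{A_t\ne j\}\big\rangle,\qquad\Gamma=\frac{EN_{\rm sw}}{n\Delta^2}.$$
We have $J_j=\sum_tEI(u_{j,t})$ and $v(u)=u\lambda^2+(1-u)\theta^2-(u-\theta)^2$. Thus (7) gives
$$\frac1{K-1}\sum_{j\ne i}J_j=\frac{n\Delta^2}2\big(\lambda^2-\Lambda+O(\Delta)\big),\qquad c=n(1+s\Gamma).$$
In particular $D^\circ=\frac12\lambda^2\Delta^2(1+O(\Delta))$, since the one-step rule with mass $\lambda$ on $i$ and equal masses elsewhere has $\Lambda=0$. With $\chi=\Lambda/\lambda^2+s\Gamma$, it follows that
$$\frac{D^\circ c}{\min_jJ_j}\ge(1+\chi)(1-O(\Delta)).\tag{8}$$
If all the $J_j$ are equal and $\chi$ is small, the left side is $1+\chi+O(\chi^2)+O(\Delta)$. It therefore suffices to minimise $\chi$.

Put $y(q)=q+r(1-q)$ and $e(q)=r(q-\lambda)^2/y(q)$. Choose $j\ne i$ uniformly and independently. Given $X^{t-1}$, the event $A_t\ne j$ has probability $y(q_t)$, and $(u_{j,t}-\theta)1\{A_t\ne j\}$ has mean $\sqrt r(q_t-\lambda)$. By Cauchy–Schwarz,
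$$\Lambda\ge\langle e(q_t)\rangle,\tag{9}$$
with equality if $u_{j,t}=q_t/y(q_t)$ whenever $A_t\ne j$.

**Step 2: a potential.** For small $\omega>0$, let $[\underline q,\overline q]=\{e\le\omega\}$ and $S=\int_0^1(\omega-e)_+/v^2$. Since $e(q)\sim\sqrt r(q-\lambda)^2$ near $\lambda$,
$$S\sim\tfrac43\,\omega^{3/2}r^{-1/4}v(\lambda)^{-2}.$$
Choose $\omega$ so that $2S=\lambda^2s(2+\sqrt r)$. Using $\lambda^2=\sqrt r\,v(\lambda)$, we get $\omega/\lambda^2\sim c_Ks^{2/3}$.

Let $V''=-(\omega-e)_+/v^2$, with $V'=S/2$ to the left of $\underline q$ and $V'=-S/2$ to the right of $\overline q$. Then $|V''|\le L\omega$, and $V''$ is $L\sqrt\omega$-Lipschitz.

**Step 3: a rule with $\lambda^2\chi\le\omega(1+o(1))$.** Let $\nu_q$ put mass $q$ on $i$ and equal masses on the other arms. Start with $A_1\sim\nu_\lambda$, and move as follows.

- If $p_t>\overline q$ and $A_t=i$, then with probability $1-\overline q/p_t$ move to a uniform non-odd arm.
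- If $p_t<\underline q$ and $A_t\ne i$, then with probability $\frac{\underline q-p_t}{1-p_t}\cdot\frac{y(\underline q)}{\underline q}\le1$ move to a draw from $\nu_{\underline q}$ conditioned to differ from $A_t$.
- Otherwise stay.

Given $X^t$, the law of $A_{t+1}$ is $\nu_{q_{t+1}}$, where $q_{t+1}$ is the projection of $p_t$ onto $[\underline q,\overline q]$.

We claim that, given $(X^{t-1},B_j^t)$ and on $\{A_t\ne j\}$, the law of $A_t$ is $\nu_{q_t}(\cdot\mid\ne j)$. The Bayes update preserves this property, with $p_t$ in place of $q_t$. For the move, condition on $A_{t+1}\ne j$ and separate the cases $A_t=j$ and $A_t\ne j$. By induction, in each case the law of $A_{t+1}$ does not depend on the earlier values of $B_j$. In the first case it is $\nu_{q_{t+1}}(\cdot\mid\ne j)$ by construction. The mixture of the two cases has that same law, so the second case has it too.

Hence (9) is an equality, and all the $J_j$ are equal. Put $\Xi=\langle|q_{t+1}-p_t|\rangle/\Delta^2$. Since $v^2V''=e-\omega$ between the barriers, telescoping $V$ with (7) gives
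$$\omega-\Lambda=S\Xi+O(\Delta).$$
Since $Ep_t=Eq_t$, upward and downward moves each contribute $\Xi/2$. A unit of downward movement needs one switch, and a unit of upward movement needs $y(\underline q)/\underline q\to1+\sqrt r$ switches. So $\Gamma=\frac12\Xi(2+\sqrt r+o(1))$, and
$$\lambda^2\chi=\Lambda+S\Xi(1+o(1))=\omega(1+o(1))+O(\Delta).$$

**Step 4: every rule has $\lambda^2\chi\ge\omega(1-o(1))$.** We may assume $\lambda^2\chi\le\omega$, so that $\Lambda\le Ls^{2/3}$ and $\Gamma\le Ls^{-1/3}$. Put $m=\lceil s^{5/6}/\Delta^2\rceil$ and $T=m\Delta^2$. Define the lag-$m$ flows
$$F_1=\langle1\{A_t\ne i,\ A_{t+m}=i\}\rangle,\qquad F_2=\langle1\{A_t\ne i,\ A_{t+m}\notin\{i,A_t\}\}\rangle.$$
The flow out of $i$ also equals $F_1$, so $2F_1+F_2\le\Gamma T$.

The event $\{A_t=j,\ A_{t+m}\ne j\}$ is determined by $B_j^{t+m}$. Therefore
$$\lambda F_1-\theta F_2=\sum_{j\ne i}\big\langle(u_{j,t+m}-\theta)1\{A_t=j,\ A_{t+m}\ne j\}\big\rangle\le L\sqrt{\Gamma T\Lambda},$$
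by Cauchy–Schwarz. Since $\lambda/\theta=\sqrt r$,
$$(2+\sqrt r)F_1\le\Gamma T+L\sqrt{\Gamma T\Lambda}.\tag{10}$$

Now fix $t$ and consider the martingale $\tilde p_k=P(B_t=1\mid X^k)$ for $t\le k\le t+m$. It starts at $p_t$. By Bayes's rule,
$$\tilde p_k-\tilde p_{k-1}=\mathrm{Cov}(B_t,B_k\mid X^{k-1})\,\zeta(X_k),$$
with $\zeta$ evaluated at $q_k$. Let $d_k=P(B_t\ne B_k\mid X^{k-1})$. The covariance is within $d_k$ of $v(q_k)$, and $\tilde p_{k-1}$ is within $d_k$ of $q_k$. By (6), the bounds on $V''$, and $v^2V''\le e-\omega$,
$$E[V(\tilde p_k)-V(\tilde p_{k-1})]\le\tfrac{\Delta^2}2\big(Ee(q_k)-\omega+L\sqrt\omega\,Ed_k+O(\Delta)\big).$$
Also $E[V(p_{t+m})-V(\tilde p_{t+m})]\le\frac S2P(B_t\ne B_{t+m})$.

Add these inequalities and average over $t$. The left side telescopes to zero, and the average of $Ed_k$ is at most $\Gamma T$. Using (9) and then (10),
$$\omega-\Lambda\le\frac{2SF_1}T+L\sqrt\omega\,\Gamma T+O(\Delta)\le\lambda^2s\Gamma+Ls\sqrt{\Gamma\Lambda/T}+L\sqrt\omega\,\Gamma T+O(\Delta).$$
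The two error terms containing $L$ are $O(s^{3/4})$ and $O(s^{5/6})$, and both are $o(\omega)$. Steps 3 and 4, with (8), prove (d).

**Step 5: open-loop policies.** In the proof of Proposition 3, let the policy follow its own arm sequence after $\tau$. Under the resulting $\bar\sigma$, the observations are conditionally independent given all the arms. It suffices to bound $\chi$ for rules with this property.

Let $\xi$ be the affine function of $\ell$ whose mean is $1-\lambda$ under $f_1$ and $-\lambda$ under $f_2$. Its variance under either density is $(1+o(1))/\Delta^2$. Take $m=\lceil\sqrt s/\Delta^2\rceil$, $T=m\Delta^2$, and $Y_t=m^{-1}\sum_{k=t-m}^{t-1}\xi(X_k)$.

Conditional independence gives $EY_t^2\le3/T$ for small $\Delta$. Since $\lambda<1/2$, it also gives
$$\langle Y_t(q_t-\lambda)\rangle=\Big\langle\frac1m\sum_{k=t-m}^{t-1}(B_k-\lambda)(B_t-\lambda)\Big\rangle\ge\lambda^2-\Gamma T .$$
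By Cauchy–Schwarz and (9), $(\lambda^2-\Gamma T)_+^2\le3\Lambda/(rT)$. So either $\Gamma T\ge\lambda^2/2$ or $\Lambda\ge rT\lambda^4/12$. In both cases $\chi\ge r\lambda^2\sqrt s/12$ for small $\Delta$, and (8) proves (e). ∎

## Appendix B. Proof of the upper bound (Proposition 9)

We first show that a rule designed for a nearby configuration loses little. In this appendix, $J_j$ and $c$ carry the configuration as a second argument.

**Lemma 11.** *Let $\psi,\psi'$ have the same odd arm and memory. Suppose their parameters lie in a compact set $\mathcal K\subset\Psi$ and differ by at most $\epsilon$. There is a constant $L$, independent of $n$ and of the memory, such that for every $n$-step rule and every rival $j$,*
$$E_\psi W_j^{\sigma,\psi'}\ge\Big(\min_{l\in\mathcal J}\frac{J_l(\sigma,\psi')}{c(\sigma,\psi')}-L\sqrt n\,\epsilon\Big)c(\sigma,\psi).$$
*Moreover, $|R_n(\psi)-R_n(\psi')|\le L\sqrt n\,\epsilon$.*

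*Proof.* The relative entropy between the two block laws is $O(n\epsilon^2)$, and it bounds their squared Hellinger distance. By Cauchy–Schwarz, any variable with $L^2$ norm $O(n)$ under both laws has means that differ by $O(n^{3/2}\epsilon)$.

This applies to the block cost and to $W_j^{\sigma,\psi'}$. Since $c\ge n$ and $0\le J_l/c=O(1)$, the first claim follows.

Apply Lemma 1 to the environment given by the densities $\bar f_{j,t}$ of $(\sigma,\psi)$. It gives $E_\psi\exp(W_j^{\sigma,\psi'}-W_j^{\sigma,\psi})=1$. Hence $E_\psi W_j^{\sigma,\psi'}\le J_j(\sigma,\psi)$ by Jensen's inequality. The second claim now follows from the first and symmetry. ∎

*Proof of Proposition 9.* Run the policy without stopping. Let $C_k$ be the cost of epoch $k$, and let $Y_{k,j}$ be its contribution to $Z_j$. Then $k^4\le C_k\le O(k^4)$ deterministically. Step 1, the lead-ins and the switches between blocks cost $O(k^{13/4}\log(k+1))$ in total.

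*Estimation.* Take $k$ large enough that $M_k\ge M$. There are at most $Kk^{1/4}$ words. By Chebyshev's inequality, the event
$$\max_w|\bar{\mathbf T}(w)-\kappa(\eta_\psi(w))|\le1/k$$
fails with probability $O(k^{-3/4})$. For large $k$, rounding $\psi$ to the grid gives a candidate within $O(1/k)$. So on this event, $\max_w|\eta_{\hat\psi}(w)-\eta_\psi(w)|=O(1/k)$.

For large $k$ this forces $\hat\psi$ to have odd arm $i$. Otherwise, take two words that use only $i$ and a third arm and that have different parameters under $\psi$. They would have equal parameters under $\hat\psi$, a contradiction.

*Expected evidence.* Viewing $\psi$ as a configuration of memory $M_k$ cannot decrease $R_k(\psi)$, because a lead-in can be padded with fixed arms. Apply Lemma 11 with $n=k$ and $\epsilon=O(1/k)$. On the event above, every block has conditional mean score at least $(R^*-o(1))c(\sigma,\psi)$ against each rival.

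On every event, the definition of $\mathcal G_k$ bounds a block's absolute score by $O(k^{1/4})\sum_t(1+|\mathbf T(X_t)|)$. Thus the failure event contributes $O(k^{17/4-3/4})=o(k^4)$ to the mean. For each rival we obtain
$$EY_{k,j}\ge(R^*-o(1))EC_k,\qquad\|Y_{k,j}\|_{24}=O(k^{17/4}).$$

*Concentration.* Once $M_k\ge M$, the variables $Y_{k,j}$ from different epochs are independent. The finitely many earlier epochs have finite moments. By the Marcinkiewicz–Zygmund inequality,
$$\Big\|\sum_{l\le k}(Y_{l,j}-EY_{l,j})\Big\|_{24}=O(k^{19/4}).$$
Put $S_k=\sum_{l\le k}EC_l\ge k^5/5$ and fix $0<\epsilon<R^*/2$. Let $k_0$ be the first $k$ with $(R^*-2\epsilon)S_k\ge\log(1/\alpha)$. For all sufficiently large $k\ge k_0$, failure to stop by epoch $k$ requires some rival's total score to fall $\epsilon S_k$ below its mean. By Markov's inequality this has probability $O(k^{-6})$.

The expected cost is therefore finite. As $\alpha\to0$,
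$$E_\psi C(\pi^*_\alpha)\le S_{k_0}+\sum_{k\ge k_0}O(k^4\cdot k^{-6})\le\frac{\log(1/\alpha)}{R^*-2\epsilon}+O\big(\log^{4/5}(1/\alpha)\big).$$
Let $\epsilon\to0$. ∎
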